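# The Price of the Ordinary T-Test in Multi-Armed Bandits: The Optimal Trade-off Between Regret and One-Sided Type I Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from a multi-armed bandit are often analyzed with the ordinary T-test, whose type I error can then be inflated. Collecting the data differently can reduce the inflation, at a cost in regret. This paper determines the smallest cost over all algorithms, for a fixed number of arms and a known horizon $T$. Both the regret and the error in the level of one-sided tests are measured in the worst case over instances.

For sub-Gaussian rewards with means in $[0,1]$ and variances bounded away from zero, a regret of $R=T^\beta$ with $1/2<\beta<2/3$ permits an error of $T^{1+o(1)}/R^2$ in Welch's test of every contrast, and no less. This is the square of the scale $\sqrt T/R$ that arises for UCB-type algorithms. For two Gaussian arms of unit variance, the least regret compatible with error $\epsilon$ is $(1+o(1))\sqrt{T/(8\pi\epsilon\log(1/\epsilon))}$, provided that $\epsilon\to0$ and $\epsilon\ge T^{-\gamma}$ for some $\gamma<1/3$. The algorithms attaining these bounds randomize the final sample sizes.

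**Keywords:** Multi-armed bandits. Type I error. Minimax regret. Randomized design. Berry–Esseen bound.

## 1 Introduction

Clinical trials and online experiments use multi-armed bandit (MAB) algorithms to move subjects toward the better treatments. The sample sizes then depend on the outcomes. As a result the sample means are biased (Nie et al. [2018], Shin et al. [2019]), and standard tests miss their nominal level. One remedy is to change the analysis (Hadad et al. [2021]). Another is to change the algorithm, so that an analyst who knows nothing about it can still use textbook methods. Neel and Roth [2018] do this with differential privacy. Zhao et al. [2024] add a randomization step to an MAB algorithm. They prove logarithmic regret bounds and show by simulation that the two-sample T-test becomes more accurate. Their work raises a basic question: for a given regret, how accurate can any algorithm make this test?

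Recent answers concern particular algorithms, mostly ones that are stable in the sense of Lai and Wei [1982]. UCB is stable and gives asymptotically normal sample means (Kalvit and Zeevi [2021], Khamaru and Zhang [2024]). Han et al. [2024] and Halder et al. [2026] prove quantitative central limit theorems for UCB and for a regularized EXP3. Closest to this paper, Wang et al. [2026] find the leading bias of the Z-statistic for stable index algorithms, and exhibit a trade-off with regret within that class. The lower bounds known for general algorithms concern other quantities: estimation error and interval length (Simchi-Levi and Wang [2023], Ma et al. [2026]), or the variability of the sample sizes (Chen and Lu [2026]). They do not bound the type I error of the T-test.

This paper answers the question for one-sided tests, in the worst case over instances. There are three main results.

1. For any fixed number of sub-Gaussian arms with bounded means and variances bounded below, a randomized algorithm attains error $T^{-\gamma}$ with regret $T^{(1+\gamma)/2+o(1)}$, for every $0<\gamma<1/3$.
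2. No algorithm has a better exponent, even for Gaussian rewards, one pair of arms and one significance level.
3. For two Gaussian arms of unit variance, and errors tending to zero no faster than in item 1, the optimal regret is found with its exact constant.

Section 2 sets up the problem. Section 3 presents the algorithms and the theorems. Section 4 draws consequences for existing methods, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Accuracy of the T-Test Under Adaptive Data Collection

There are $K\ge2$ arms, with $K$ fixed. Arm $k$ yields i.i.d. rewards with mean $\mu_k$ and variance $\sigma_k^2$, independently of the other arms. An algorithm may be randomized and may depend on the horizon $T$. It pulls arm $k$ a total of $N_k\ge2$ times, with $\sum_kN_k=T$. Write $\hat\mu_k$ and $\hat\sigma_k^2$ for the usual sample mean and variance, and let $\Delta_k=\max_j\mu_j-\mu_k$. We use two classes of instances, both with all means in $[0,1]$.

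- $\mathcal G$: every arm is Gaussian with variance one.
- $\mathcal P$: every centered reward $\xi$ satisfies $\mathbb Ee^{x\xi}\le e^{x^2/2}$ for all $x$, and $\sigma_k^2\ge v$ for a fixed $v\in(0,1]$.

The class $\mathcal P$ contains $\mathcal G$, and also Bernoulli arms with variance at least $v$.

A contrast is a vector $c\ne0$ with $\sum_kc_k=0$. Welch's statistic at the true value of the contrast is

$$W_c=\frac{\sum_kc_k(\hat\mu_k-\mu_k)}{\big(\sum_kc_k^2\hat\sigma_k^2/N_k\big)^{1/2}},$$

taken to be $0$ if the denominator vanishes. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The regret and the error of an algorithm on a class $\mathcal C$ are

$$\mathrm{Reg}=\sup_{\mathcal C}\sum_k\Delta_k\mathbb E N_k,\qquad \mathrm{Err}=\sup_{\mathcal C}\,\sup_{c,z}\,|\mathbb P(W_c\le z)-\Phi(z)|.$$

Thus Err is the largest discrepancy between the actual and nominal levels of a one-sided test with normal critical values. Two-sided coverage is off by at most $2\,\mathrm{Err}$. The quantity of interest is

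$$R^*(T,\epsilon;\mathcal C)=\inf\{\mathrm{Reg}:\ \mathrm{Err}\le\epsilon\},$$

where the infimum is over all algorithms.

The lower bounds need control of only one test. Consider

$$H_0:\mu_1-\mu_2=\Delta\quad\text{vs}\quad H_1:\mu_1-\mu_2>\Delta,\tag{1}$$

tested at level $\alpha$ by the two-sample T-test, with the variance pooled over all arms and Student critical values. Its *inflation* is the supremum over $\mathcal G$ of $(\text{type I error}-\alpha)_+$, with $\Delta$ set to the true difference. At $\alpha=1/2$ the test rejects exactly when $\hat\mu_1-\hat\mu_2>\Delta$. The inflation at that level is therefore at most Err.

The inflation can be large. For (1) with two Gaussian arms, $\Delta=0.5$, $T=500$ and $\alpha=0.05$, Zhao et al. [2024] report type I errors between $0.101$ and $0.373$ for four standard algorithms.

A heuristic explains the trade-off proved below. The excess type I error at gap $\Delta$ is roughly the derivative in $\Delta$ of the expected standard error. Near a tie, regret $R$ forces the standard error down to about $R/T$, since otherwise the wrong arm is chosen too often. At gap $L$, the worse arm can be pulled only $R/L$ times, so the standard error is at least $\sqrt{L/R}$. The slope is therefore somewhere at least $(\sqrt{L/R}-R/T)/L$. The best choice, $L\asymp R^3/T^2$, gives $T/R^2$. This choice is available as long as $R\lesssim T^{2/3}$.

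## 3 Bandits with Randomized Sample Sizes

The first algorithm combines phased elimination (Even-Dar et al. [2006]) with a lottery. A ticket $(j,p)$ names a winner $j$, which receives most of the pulls, and a level $p$, which sets the sample sizes of the other arms. Arms that survive longer hold more probability. However, the first $m$ moments of the scale $b^{-p}$ over an arm's tickets do not depend on how long it survives in the lottery. This cancels the first $m$ terms in an expansion of the type I error. The cancellation is in the spirit of Richardson extrapolation, and the winning probabilities resemble the inverse-gap weights of Abe and Long [1999].

Fix $\gamma\in(0,1/3)$ and an integer $m>4/\gamma$. Let $b=\lceil T^{1/m^2}\rceil$ and $n_i=b^{2i}$. Let $i_1$ and $d$ be the largest integers with $b^{2i_1}\le T^{1-\gamma}$ and $b^d\le T^\gamma$, and put $i_0=i_1-d\ge0$. For $\rho=0,\dots,d+1$ define

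$$Q(x)=\prod_{l=0}^{m-1}(x-b^{-l}),\qquad V_\rho(x)=Q(2)\sum_{p=0}^{\rho-1}\frac{x^p}{2^{p+1}}+\Big(\frac x2\Big)^{\rho}\,\frac{Q(x)-Q(2)}{x-2}.$$

Let $q^\rho_p$ be the coefficient of $x^p$ in $V_\rho(bx)/V_{d+1}(b)$.

> **Algorithm 1: Elimination with a lottery.**
>
> 1. *Elimination.* At stage $i=0,\dots,i_1$, bring every active arm to $n_i$ pulls. If $i<i_1$, eliminate each arm whose mean is more than $2\sqrt{6\log T/n_i}$ below the best active mean. The best active arm at stage $i_1$ is the *champion*. Let $\tau_k$ be the last stage in which arm $k$ takes part.
> 2. *Tickets.* Ticket $(j,p)$ has mass $q_p^{\tau_j-i_0}$ if $\tau_j\ge i_0$, and mass $0$ otherwise. The champion's masses are instead $(1-\omega)q^d_p+\omega q^{d+1}_p$, where $\omega\in[0,1]$ makes the total mass one.
> 3. *Draw.* Order the tickets by $p$ and then by $j$. Select the first whose cumulative mass exceeds an independent uniform variable. If it is $(j,p)$, stop the elimination after stage $\min(i_0+p,i_1)$.
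> 4. *Filling.* Bring each arm $k\ne j$ to $n_{\min(\tau_k,i_0)+m+p}$ pulls. Give all remaining pulls to $J=j$.

The proof shows that the masses are nonnegative and that the selected ticket is known when the elimination stops.

**Theorem 3.1** *Fix $K\ge2$, $\gamma\in(0,1/3)$ and $\eta>0$. For $m$ large enough and all large $T$, Algorithm 1 has regret at most $T^{(1+\gamma)/2+\eta}$ on $\mathcal P$. Moreover, for every instance in $\mathcal P$, contrast $c$, real $z$ and arm $j$,*

$$\big|\mathbb P(W_c\le z,\ J=j)-\Phi(z)\,\mathbb P(J=j)\big|\le T^{-\gamma+\eta}.$$

Summing over $j$ bounds Err. The same sum covers a contrast chosen after seeing the winner, such as the winner against a control. The next theorem shows that the exponent is optimal.

**Theorem 3.2** *Fix $K\ge2$ and $\alpha\in(0,1)$. Let $\epsilon=\epsilon_T\to0$ with $\epsilon\ge T^{-\gamma}$ for some $\gamma<1/3$. If the level-$\alpha$ test of (1) has inflation at most $\epsilon$, then on $\mathcal G$*

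$$\mathrm{Reg}\ge(1-o(1))\,\frac{\phi(z_\alpha)}2\sqrt{\frac{T}{\epsilon\log(1/\epsilon)}}.$$

Apply Theorem 3.1 with $\gamma+2\eta$ in place of $\gamma$, and Theorem 3.2 with $\alpha=1/2$. For both $\mathcal C=\mathcal G$ and $\mathcal C=\mathcal P$, this gives

$$R^*(T,T^{-\gamma};\mathcal C)=T^{(1+\gamma)/2+o(1)},\qquad0<\gamma<1/3.\tag{2}$$

Equivalently, the best error at regret $T^\beta$ is $T^{1-2\beta+o(1)}$ for $1/2<\beta<2/3$.

For two Gaussian arms, the bound at $\alpha=1/2$ is attained, including its constant. Put

$$\Lambda=\log\frac1\epsilon,\quad\lambda=e^{\sqrt\Lambda},\quad R_0=\sqrt{\frac T{8\pi\epsilon\Lambda}},\quad r=\frac{R_0}T,\quad\kappa=\sqrt{2\pi}\,\epsilon,\quad M=\sqrt{2\pi}\,r\Lambda,\quad D=\frac M\kappa.$$

Let $x_0=D/\lambda^3$, $y_0=r/\lambda$, $y_1=\lambda r$ and $y_2=D/\lambda^9$. Define a function $f$ and a number $a$ by

$$f(x)=\min\{M+\kappa(|x|-x_0)_+,\ \lambda^5M\},\qquad y_0+a\int_{y_1}^{y_2}\frac{y-y_0}{y^2}\,dy=M.$$

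Write $\hat\Delta$ for the current value of $\hat\mu_1-\hat\mu_2$. Let $n(y)$ be the least $n$ with $1/n+1/(T-n)\le y^2$. To *commit to an arm at precision $y$* means to bring the other arm to $n(y)$ pulls, give all remaining pulls to the chosen arm, and stop.

> **Algorithm 2: Guess and verify.**
>
> 1. *Screening.* Let $\delta_i=2^{1/2-i}$ and $u_i=(\delta_i/D)^{1/8}$. For $i=0,1,\dots$, as long as $u_i\ge\lambda$, bring both arms to $4^i$ pulls. If $|\hat\Delta|>u_i\delta_i$, commit to the leader at precision $\epsilon\delta_i/u_i$.
> 2. *Pilot.* Bring both arms to $\lceil2\lambda^8/D^2\rceil$ pulls and set $x=\hat\Delta$. If $|x|>x_0$, commit to the leader at precision $f(x)$.
> 3. *Guess.* Draw $Y$ from the sub-probability density $2a/y^2$ on $[y_1,y_2]$, skipping this step with the remaining probability. Pick an arm by a fair coin. Bring it to $\lceil\lambda\rceil n(Y)$ pulls and the other arm to $n(Y)$ pulls. If the picked arm leads, commit to it at precision $Y$.
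> 4. *Default.* Bring both arms to $n(y_0)$ pulls and commit to the leader at precision $y_0$.

In step 3 the algorithm commits only when the data support the guess. Yet agreement with a fair coin is independent of the evidence, so this selection does not distort the test.

**Theorem 3.3** *Let $K=2$, and let $\epsilon=\epsilon_T\to0$ with $\epsilon\ge T^{-\gamma}$ for some $\gamma<1/3$. On $\mathcal G$, Algorithm 2 has $\mathrm{Err}\le(1+o(1))\epsilon$ and $\mathrm{Reg}\le(1+o(1))R_0$. Consequently,*

$$R^*(T,\epsilon;\mathcal G)=(1+o(1))\sqrt{\frac{T}{8\pi\,\epsilon\log(1/\epsilon)}}.$$

## 4 Consequences for Existing Methods

### 4.1 Stable algorithms

For UCB with exploration bonus $f_t/\sqrt n$, Wang et al. [2026] show under their stability conditions that the expected Z-statistic of a suboptimal arm has order $1/f_T$. When $f_t$ grows between $\log t$ and $\sqrt t$, Chen and Lu [2026] bound the worst-case regret by $R=O(\sqrt Tf_T)$. The distortion is thus on the scale $\sqrt T/R$. The arm-wise Berry–Esseen bound of Halder et al. [2026] decays no faster than a fractional power of this ratio. By (2), the optimal error for contrasts is its square, up to a factor $T^{o(1)}$. At regret $T^{0.6}$, for example, the two scales are $T^{-0.1}$ and $T^{-0.2}$.

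### 4.2 Logarithmic regret

The randomization of Zhao et al. [2024] is tuned to keep the regret logarithmic. The next result limits what any such scheme can achieve.

**Corollary 4.1** *Fix $K\ge2$ and $\alpha\in(0,1)$. Suppose the regret on $\mathcal G$ is $O(T^\beta)$ for some $\beta<1$. Suppose also that, for a constant $A>0$, $\mathbb EN_2\le(A+o(1))\log T/\Delta_2^2$ uniformly over the instances of $\mathcal G$ in which arm 1 leads every other arm by at least $1/10$. Then the level-$\alpha$ test of (1) has inflation at least $(1-o(1))\phi(z_\alpha)/\sqrt{A\log T}$.*

The optimal constant of Lai and Robbins [1985] corresponds to $A=2$.

### 4.3 Exact validity

The threshold $T^{2/3}$ is real. For two Gaussian arms, the inflation can be removed entirely at this regret.

**Corollary 4.2** *Fix $K\ge2$ and $\alpha\in(0,1)$. If the level-$\alpha$ test of (1) has zero inflation, then the regret on $\mathcal G$ is $\Omega((T/\log T)^{2/3})$. For $K=2$, pulling each arm $\lceil T^{2/3}\rceil$ times and then committing to the leader has regret $O(T^{2/3})$ on $\mathcal G$, and the pooled T-statistic has exactly the $t_{T-2}$ distribution.*

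The second statement rests on the invariance idea of Robbins and Siegmund [1974].

## 5 Discussion

In the range covered by (2), keeping the uncorrected one-sided T-test within $\epsilon$ of its level costs regret of about $\sqrt{T/\epsilon}$. This supports the proposal of Zhao et al. [2024] to repair inference by randomizing the data collection. The algorithms here randomize the final sample sizes rather than individual pulls, and they arrange for the effects of adaptivity to cancel.

The results are asymptotic, and the algorithms are not tuned for moderate $T$. They assume a known horizon and a fixed number of arms. The upper bounds cover contrasts, but not the mean of a single arm. The lower bounds concern one-sided tests, and two-sided coverage alone may be cheaper. The exact constant for $K\ge3$, the dependence on $K$, and the logarithmic gap in Corollary 4.2 remain open.

## 6 Appendix

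### 6.1 Technical Proofs

#### 6.1.1 Notations

Throughout, $T$ is large and all estimates are uniform over instances. Constants $C$ and $c_0>0$ may depend on $K,v,m,\gamma,\alpha$. Other symbols introduced inside a proof are local to it.

- The *reward table* lists the first $T$ rewards of each arm. The $n$-th pull of an arm reveals its $n$-th entry.
- $Z_c$ is $W_c$ with the true variances in place of the sample variances.
- $h=(\min_kN_k)^{-1/2}$.
- $\mathcal E$ is the following event. For every arm $k$ and every $n\le T$, the first $n$ entries have mean within $\sqrt{6\log T/n}$ of $\mu_k$ and, if $n\ge2$, sample variance within $C\log T/\sqrt n$ of $\sigma_k^2$.

The sub-Gaussian tail bound, Bernstein's inequality and a union bound give $\mathbb P(\mathcal E^c)\le C/T^2$. On $\mathcal E$ we have $|Z_c|\le C\sqrt{\log T}$, and hence

$$|W_c-Z_c|\le Ch\log^2T\qquad\text{whenever }h\le T^{-c_0}.\tag{3}$$

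We also use the Berry–Esseen theorem. If independent centered variables $\xi_i$ have total variance one, then $\sup_z|\mathbb P(\sum\xi_i\le z)-\Phi(z)|\le\sum\mathbb E|\xi_i|^3$.

#### 6.1.2 Proof for Theorem 3.1

We use the following properties of the tickets.

**Lemma 6.1** *For $0\le\rho\le d+1$:*

*(a) $0\le q^\rho_p\le Cb^{p-d-m}$, and $q_p^\rho=0$ for $p\ge\rho+m$. Hence $\sum_pq^\rho_p\le Cb^{\rho-d-1}$. Also $\sum_pq_p^{d+1}=1$.*

*(b) For fixed $p$, $q^\rho_p$ is the same for all $\rho>p$.*

*(c) For $l=1,\dots,m$, the sum $\sum_pq^\rho_pb^{-lp}$ does not depend on $\rho$.*

**Step 1. The algorithm is well defined.** Define the $\tau_k$, the champion and $\omega$ by running the elimination to the end on the reward table. By (a), the total mass is at most $CK/b\le1$ at $\omega=0$ and at least $1$ at $\omega=1$. So $\omega$ exists.

For $p<d$, by (b), the masses at level $p$ depend only on the values $\min(\tau_j,i_0+p+1)$. These are known after stage $i_0+p$. All masses are known after stage $i_1$. The selected ticket is therefore known when the elimination stops.

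At that time arm $k$ has $n_{\min(\tau_k,i_0+p)}$ pulls, which is no more than its target. Since $p\le d+m$, every non-winner ends with at most

$$\bar N=b^{2i_1+4m}\le b^{4m}T^{1-\gamma}=o(T)$$

pulls. The winner thus receives at least $T/2$.

**Step 2. Regret.** On $\mathcal E$ an optimal arm reaches stage $i_1$. An arm with $\tau_k\ge1$ survived stage $\tau_k-1$, so

$$\Delta_k\le Cb^{1-\tau_k}\sqrt{\log T}.$$

This also holds when $\tau_k=0$, because $\Delta_k\le1$.

Given the table, arm $j$ wins with probability at most $Cb^{\tau_j-i_1}$. This follows from (a), and is trivial for the champion. The winner's contribution to the regret is therefore at most

$$CTb^{1-i_1}\sqrt{\log T}\le Cb^2T^{(1+\gamma)/2}\sqrt{\log T}.$$

A non-winner contributes at most

$$Cb^{1-\tau_k+2\min(\tau_k,i_0)+2d+4m}\sqrt{\log T}\le Cb^{i_1+d+4m+1}\sqrt{\log T}\le Cb^{4m+1}T^{(1+\gamma)/2}\sqrt{\log T}.$$

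The event $\mathcal E^c$ contributes $O(1/T)$. Since $b^{4m+1}\le CT^{5/m}$, the regret bound holds once $m>5/\eta$.

**Step 3. Decomposing the error.** Fix $c,z,j$. Let $W^{(p)}$ be Welch's statistic computed from the table with the allocation of ticket $(j,p)$. Let $Y_p=\mathbf 1(W^{(p)}\le z)-\Phi(z)$.

Put $\dot q^\rho_p=q_p^{\rho+1}-q_p^\rho$. By (a) and (b), this vanishes unless $\rho\le p\le\rho+m$. The mass of ticket $(j,p)$ is

$$\mathbf 1(\tau_j\ge i_0)\,q_p^0+\sum_{\rho=0}^dg_\rho\,\dot q^\rho_p.$$

Here $g_\rho=\mathbf 1(\tau_j>i_0+\rho)$ for $\rho<d$, and $g_d=\omega\mathbf 1(j\text{ is the champion})$. Each $g_\rho$ lies in $[0,1]$ and is known after stage $i_0+\rho$. The uniform variable is independent of the table, so

$$\big|\mathbb P(W_c\le z,J=j)-\Phi(z)\mathbb P(J=j)\big|\le Cb^{-d-1}+\sum_{\rho=0}^d\Big|\sum_p\dot q^\rho_p\,\mathbb E[g_\rho Y_p]\Big|.\tag{4}$$

Fix $\rho$ and a possible value $(a_k)$ of the vector $(\min(\tau_k,i_0))_k$. The number of such choices is bounded, since $i_1\le m^2$. Let $g$ be $g_\rho$ times the indicator of this value.

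Let $\mathcal F$ be generated by the first $n_{a_k+\rho}$ entries of each arm $k$, which we call the prefixes. Following the elimination stage by stage shows that $g$ is $\mathcal F$-measurable. Where $g\neq0$, the allocation of ticket $(j,p)$ is the deterministic one

$$N_k=n_{a_k+\rho}/y^2\quad(k\ne j),\qquad y=b^{-(m+p-\rho)}\le b^{-m}.$$

For this allocation $h\le b^{-m-p}$.

**Step 4. Cancellation.** Work with this deterministic allocation and put $\zeta=\bar N/T$. Let $\vartheta^2$ be the share of arm $j$ in the variance $\sum_kc_k^2\sigma_k^2/N_k$. Because $|c_j|\le\sum_{k\ne j}|c_k|$ and $N_j\ge T/2$, we have $\vartheta^2\le C\zeta$. The prefix of arm $j$ is a fraction $y'^2\le2\zeta$ of its sample.

Let $A$ be the standardized value of $\sum_{k\ne j}c_k(\hat\mu_k-\mu_k)$ computed on the prefixes. Let $A'$ be the standardized prefix sum of arm $j$. Neither depends on $p$, and both are sub-Gaussian with variance proxy at most $1/v$. Then

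$$\mathbb E[Z_c\mid\mathcal F]=\sqrt{1-\vartheta^2}\,yA\pm\vartheta y'A',\qquad\mathrm{Var}(Z_c\mid\mathcal F)=1-(1-\vartheta^2)y^2-\vartheta^2y'^2\ge\tfrac12.$$

Each reward enters $Z_c$ with a coefficient of size at most $Ch$. The Berry–Esseen theorem, applied given $\mathcal F$, yields

$$\mathbb P(Z_c\le z\mid\mathcal F)=F(y)+O\big(h+\zeta(1+|A|+|A'|)\big),\qquad F(y)=\Phi\Big(\frac{z-yA}{\sqrt{1-y^2}}\Big).$$

Applied unconditionally, it gives $\mathbb P(|Z_c-z|\le Ch\log^2T)=O(h\log^2T)$. Together with (3), this shows

$$\mathbb E[gY_p]=\mathbb E\big[g\,(F(y)-F(0))\big]+O(h\log^2T+\zeta).\tag{5}$$

The argument $\psi=(z-yA)/\sqrt{1-y^2}$ satisfies $\psi'=-A/\sqrt{1-y^2}+y\psi/(1-y^2)$. On $[0,1/2]$ its first $m+1$ derivatives are thus $O(|A|+|\psi|)$. The derivatives of $\Phi$ decay faster than any power of $\psi$. Hence $|F^{(l)}|\le C(1+|A|)^l$ for $l\le m+1$, uniformly in $z$.

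Expand $F(y)-F(0)$ to order $m$. By (c), $\sum_p\dot q^\rho_py^l=0$ for $l=1,\dots,m$, so the polynomial terms cancel in the sum over $p$. The remainder has expectation $O(b^{-m(m+1)})=O(1/T)$.

By (a), $\sum_p|\dot q^\rho_p|\le C$ and $\sum_p|\dot q_p^\rho|\,b^{-m-p}\le Cb^{-d}$. So (4) and (5) bound the error by

$$C\big(b^{-d}\log^2T+\zeta+1/T\big)\le Cb^{4m}T^{-\gamma}\log^2T.$$

This is at most $T^{-\gamma+\eta}$ for $m>5/\eta$ and large $T$. ∎

#### 6.1.3 Proof for Theorem 3.2

Write $(u,\Delta)$ for the unit-variance Gaussian instance with means $(u,u-\Delta,0,\dots,0)$, and let $U=[1/4,1/2]$. All the lower bounds follow from one inequality.

**Lemma 6.2** *Fix $\alpha,\theta\in(0,1)$. For each $T$, consider an algorithm whose regret on $\mathcal G$ is at most $R$, where $R\ge\sqrt T$, and whose inflation at level $\alpha$ is at most $\epsilon$. Put $r=R/T$. Let $L\le1/6$ satisfy $L/r\to\infty$, and suppose $\mathbb EN_2\le\bar n$ on $U\times[\theta L,L]$. Then*

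$$(1-o(1))\frac{\phi(z_\alpha)}{\sqrt{\bar n}}\le\epsilon L+r\log\frac Lr+Cr+\frac{CL\log T}{\sqrt T}.\tag{6}$$

*One may always take $\bar n=R/(\theta L)$.*

Let $\Lambda=\log(1/\epsilon)$. Suppose that along a subsequence the regret is at most $R=A\sqrt{T/(\epsilon\Lambda)}$, for a constant $A>0$. Take $L=r\Lambda/\epsilon$. Then

$$L=A\sqrt{\Lambda/(T\epsilon^3)}\le T^{-c_0},\qquad\log(L/r)=(1+o(1))\Lambda.$$

The right side of (6) is $(2+o(1))r\Lambda=(2A+o(1))\sqrt{\Lambda/(\epsilon T)}$. The left side is $(1-o(1))\phi(z_\alpha)\sqrt{\theta\Lambda/(\epsilon T)}$. Letting $\theta\uparrow1$ gives $A\ge\phi(z_\alpha)/2$. ∎

#### 6.1.4 Proof for Theorem 3.3

Let $\Delta=\mu_1-\mu_2$. At a look with counts $(n,n')$, call $\iota=nn'/(n+n')$ the information. The next lemma is due to Robbins and Siegmund [1974].

**Lemma 6.3** *Let $K=2$, with an instance in $\mathcal G$. Suppose the counts at each look are determined by the earlier values of $\hat\Delta$ and by independent randomization. Then the joint law of the randomization, the counts and the values $\iota\hat\Delta$ is unchanged if $\iota\hat\Delta$ is replaced by $B(\iota)$. Here $B$ is a Brownian motion with drift $\Delta$, independent of the randomization.*

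**Step 1. Preliminaries.** The factor $\lambda$ eventually exceeds every power of $\Lambda$, and $\lambda=\epsilon^{-o(1)}$. Direct calculation gives

$$D\le T^{-c_0},\qquad\frac1{4M\kappa}=\frac D{4M^2}=R_0,\qquad a=(1+o(1))\sqrt{2\pi}\,r.$$

The density of $Y$ has total mass at most $2a/y_1\to0$.

The screening precisions equal $r\Lambda u_i^7\le2\epsilon D^{1/8}$. All later precisions are at most $y_2$. Every precision $y$ is at least $y_0$, and $Ty_0^2\to\infty$. So $n(y)=(1+o(1))y^{-2}$ uniformly. It follows that the counts requested by the algorithm never decrease, and that they are $o(T)$ before the final commitment.

Let $s_n^2=1/n+1/(T-n)$. Since $s_{n-1}^2-s_n^2\le2s_n^4$, the final standard error $s=s_{n(y)}$ satisfies

$$y-y^3\le s\le y.\tag{7}$$

Work in the Brownian model. The information at the look in the guess step does not depend on the coin. Given $B$ and $Y$, the picked arm therefore leads with probability exactly $1/2$.

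Consequently, once the guess step is reached, the final precision is independent of $B$. It has density $a/y^2$ on $[y_1,y_2]$, and its remaining mass is at $y_0$. Its mean is $M=f(x)$.

**Step 2. Error.** Consider the last look made during the screening and the pilot. Let $\mathcal F$ be the history up to that look and $\delta$ its standard error. Put $S=B(\delta^{-2})-\Delta\delta^{-2}$. For the pilot, $\delta=\delta_*=(1-o(1))D/\lambda^4$. In all cases $s\le\delta/2$.

By Step 1, given $\mathcal F$ and $s$, the final statistic $Z=(\hat\Delta-\Delta)/s$ is $N(sS,1-s^2/\delta^2)$. Taylor's formula gives

$$\sup_z|\mathbb P(Z\le z)-\Phi(z)|\le\phi(0)\,|\mathbb E[sS]|+C\,\mathbb E[s^2(S^2+\delta^{-2})].\tag{8}$$

Stops during screening contribute at most $C\sum_i\epsilon/u_i=O(\epsilon/\lambda)$ to the right side.

After the pilot, the precision has conditional second moment at most $\max(y_2M,\lambda^{10}M^2)=y_2M$. These outcomes contribute $O(y_2M/\delta_*^2)=O(\epsilon/\lambda)$ to the last term of (8). By (7), replacing $s$ by $f(x)$ in the first term costs at most $y_2^2M/\delta_*=o(\epsilon)$.

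It remains to bound $\mathbb E[f(x)S;\text{ the pilot is reached}]$. Write $S=S'+S''$, where $S'$ is the corresponding value at the last screening look. That look has standard error at least $\lambda^8D$, so

$$\mathbb E|f(x)S'|\le\frac{\lambda^5M}{\lambda^8D}=o(\epsilon).$$

The increment $S''$ is a centered Gaussian of variance at most $\delta_*^{-2}$, independent of the screening. Also $x=\Delta+\delta_*^2(S'+S'')$, and $f$ is $\kappa$-Lipschitz. Gaussian integration by parts gives $|\mathbb E[f(x)S''\mid\text{screening}]|\le\kappa$. Hence (8) is at most $\phi(0)\kappa+o(\epsilon)=(1+o(1))\epsilon$.

Finally, $h\le s$, and the density of $Z$ given $s$ is at most one. By (3), passing to Welch's statistic costs at most $C\log^2T\cdot\mathbb Es+C/T^2$. This is $o(\epsilon)$, because $\mathbb Es\le2\epsilon D^{1/8}+\kappa\lambda^5D$.

**Step 3. The cost of a wrong commitment.** By symmetry let $\Delta>0$. With $y$ the final precision, the regret is at most

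$$T\Delta\,\mathbb P(\text{commit to arm 2})+\Delta\,\mathbb E\,n(y).\tag{9}$$

For $u\ge0$ we have $\Delta\Phi(-u-\Delta/\delta)\le\delta e^{-u^2/2}$. So the screening, pilot and default steps contribute to the first term at most

$$TD\sum_iu_i^8e^{-u_i^2/2}+T\delta_*e^{-\lambda^2/2}+\sqrt2\,Ty_0=o(R_0).$$

Here we used $TD=R_0\Lambda/\epsilon$ and $\lambda/\Lambda\to\infty$.

In the guess step the information is $(1+o(1))Y^{-2}$, and arm 2 is picked with probability $1/2$. The contribution of this step is at most

$$T\Delta\int_{y_1}^{y_2}\frac a{y^2}\,\Phi\Big(-\frac{(1-o(1))\Delta}y\Big)dy\le(1+o(1))\,Ta\int_{\Delta/(2y_2)}^\infty\Phi(-w)\,dw.$$

The integral over $(0,\infty)$ equals $\phi(0)$. The first term of (9) is therefore always at most $(1+o(1))R_0$. It is $o(R_0)$ when $\Delta\ge\lambda y_2$.

**Step 4. The cost of exploration.** We always have $n(y)\le2\lambda^2/r^2$, and $D/r^2=8\pi\Lambda^2R_0$. So the second term of (9) is $o(R_0)$ when $\Delta\le\lambda y_2=D/\lambda^8$.

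For general $\Delta$, note that at a look with standard error $\delta$, and for any $t\geq 0$,

$$\Delta\,\mathbb P(\hat\Delta\le t)=\Delta\,\Phi\big((t-\Delta)/\delta\big)\le t+\delta.$$

There are four cases.

- *A stop at screening look $i$.* Here $n(y)\le CR_0/(Du_i^{14})$. The bound above, applied at look $i-1$, gives $\Delta\,\mathbb P(\text{look }i\text{ is reached})\le CDu_i^9$. For $i=0$ this holds because $\Delta\le1$. The total is $O(R_0/\lambda^5)$.
- *The pilot is reached and $f(x)=\lambda^5M$.* We have $\Delta\,\mathbb P(\text{the pilot is reached})\le C\lambda^9D$. The contribution is $O(R_0/\lambda)$.
- *The pilot gives $|x|\le x_0$.* The contribution is at most $(x_0+\delta_*)\,2\lambda^2/r^2=O(R_0\Lambda^2/\lambda)$.
- *Otherwise*, $y=M+\kappa t$ with $t=|x|-x_0>0$. We have $\Delta\le t+x_0+|x-\Delta|$ and $t/(M+\kappa t)^2\le1/(4M\kappa)=R_0$. The contribution is at most $(1+o(1))\big(R_0+(x_0+\delta_*)/M^2\big)=(1+o(1))R_0$.

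Each term of (9) is thus at most $(1+o(1))R_0$, and for every $\Delta$ one of them is $o(R_0)$. This proves the regret bound.

To bound $R^*$ from above, run the algorithm with $(1-\eta)\epsilon$ in place of $\epsilon$ and let $\eta\downarrow0$. The matching lower bound is Theorem 3.2 at $\alpha=1/2$, since $\phi(0)/2=1/\sqrt{8\pi}$. ∎

#### 6.1.5 Proofs for Corollaries 4.1 and 4.2

For Corollary 4.1, apply Lemma 6.2 with $L=1/6$, $\theta\ge0.6$ and $\bar n=(A+o(1))\log T/(\theta L)^2$. Every term on the right of (6) except $\epsilon L$ is polynomially small in $T$. Divide by $L$ and let $\theta\uparrow1$.

For Corollary 4.2, suppose that along a subsequence the regret is at most $R=A(T/\log T)^{2/3}$. Take $\epsilon=0$, $L=1/6$ and $\theta=1/2$. The left side of (6) is $(1-o(1))\phi(z_\alpha)(12A)^{-1/2}(\log T/T)^{1/3}$. The right side is at most $(A+o(1))(\log T/T)^{1/3}$. This is impossible for small $A$.

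Now let $K=2$ and $n=\lceil T^{2/3}\rceil$, and let $x$ be the difference of the first-stage means. The regret is at most $n+T|\Delta|\Phi(-|\Delta|\sqrt{n/2})=O(T^{2/3})$.

Consider the two fixed allocations $(T-n,n)$ and $(n,T-n)$. Both have $s^2=1/n+1/(T-n)$. In both, $x-\hat\Delta$ is a linear function of the residuals, with variance $2/n-s^2$. So the joint law of $\hat\Delta$, $x$ and the residual sum of squares is the same under the two allocations. The algorithm uses the first on $\{x>0\}$ and the second on $\{x\le0\}$. Adding the two parts gives the fixed-sample law $t_{T-2}$. ∎

#### 6.1.6 Proofs of the Lemmas

**Proof of Lemma 6.1.** Let $e_l$ be the elementary symmetric polynomials in the roots of $Q$. Since $b\ge2$, we have $e_1\le2$, and so $e_{l+1}\le e_1e_l\le2e_l$.

The coefficient of $x^{m-1-i}$ in $(Q(x)-Q(2))/(x-2)$ is $\sum_{l=0}^i(-1)^le_l2^{i-l}$. This is an alternating sum with terms of nonincreasing size, so it lies in $[0,2^i]$. Also $0<Q(2)\le2^m$.

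Hence $V_\rho$ has coefficients in $[0,2^m]$, degree $\rho+m-1$ and leading coefficient $2^{-\rho}$. In particular $V_{d+1}(b)\ge2^{-d-1}b^{d+m}$, where $d\le m^2$. This proves (a).

For $p<\rho$, the coefficient of $x^p$ in $V_\rho$ is $Q(2)2^{-p-1}$. This proves (b).

At a root $x$ of $Q$,

$$V_\rho(x)=Q(2)\frac{1-(x/2)^\rho}{2-x}+\Big(\frac x2\Big)^\rho\frac{Q(2)}{2-x}=\frac{Q(2)}{2-x}.$$

The sum in (c) equals $V_\rho(b^{1-l})/V_{d+1}(b)$, and $b^{1-l}$ is a root of $Q$. This proves (c). ∎

**Proof of Lemma 6.2.** We average the type I error over instances and use the fact that the posterior does not depend on the sampling rule. This device is classical in sequential analysis (Woodroofe [1986]). Here the resulting boundary terms are controlled by the regret.

**Step 1. Reduction to known variance.** Let $s^2=1/N_1+1/N_2$ and $Z=(\hat\Delta-\Delta)/s$. The residual sum of squares is a $\chi^2_T$ variable minus $\sum_kN_k(\hat\mu_k-\mu_k)^2$. On $\mathcal E$ the latter is at most $6K\log T$. So the pooled variance is $1+O(\sqrt{\log T/T})$ with probability $1-O(1/T)$.

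The Student critical value is $z_\alpha+O(1/T)$. Put $z=z_\alpha+C\sqrt{\log T/T}$ and $\alpha'=1-\Phi(z)$. Then on $\mathcal G$

$$\mathbb P(Z>z)\le\alpha'+\epsilon',\qquad\epsilon'=\epsilon+O(\sqrt{\log T/T}).$$

**Step 2. An exact identity.** Let $H$ be the history of pulls and rewards. As a function of $(\mu_1,\mu_2)=(u,u-\Delta)$, its likelihood is proportional to $\prod_{k=1}^2e^{-N_k(\mu_k-\hat\mu_k)^2/2}$. Hence, with $(u,\Delta)$ ranging over $\mathbb R^2$,

$$du\,d\Delta\;\mathbb P_{u,\Delta}(dH)=\nu(dH)\,\pi_H(du,d\Delta).\tag{10}$$

Here $\nu$ is $\sigma$-finite, and under $\pi=\pi_H$ the two means are independent $N(\hat\mu_k,1/N_k)$ variables.

Put $q=\hat\Delta-zs$. Then $Z>z$ means $\Delta<q$, and $\pi(\Delta<q)=\alpha'$. For $\ell\in[\theta L,L]$ let $\mathcal B=U\times[0,\ell]$, and define

$$O_\ell=\pi(\mathcal B,\Delta<q)\,\pi(\mathcal B^c,\Delta\ge q),\qquad I_\ell=\pi(\mathcal B,\Delta\ge q)\,\pi(\mathcal B^c,\Delta<q).$$

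Both are at most $\pi(\mathcal B)$, so both are $\nu$-integrable. Their difference is $\pi(\mathcal B,\Delta<q)-\alpha'\pi(\mathcal B)$. By (10),

$$\int O_\ell\,d\nu-\int I_\ell\,d\nu=\int_{\mathcal B}\big(\mathbb P_{u,\Delta}(Z>z)-\alpha'\big)\,du\,d\Delta\le|U|\,L\epsilon'.\tag{11}$$

**Step 3. An upper bound for $I_\ell$.** Given $H$, draw $(u,\Delta)$ and $(u',\Delta')$ independently from $\pi$. Then

$$I_\ell=\Pr\big((u',\Delta')\in\mathcal B,\ (u,\Delta)\notin\mathcal B,\ \Delta<q\le\Delta'\big).$$

Let $g(u')=\min\{\ell,\mathrm{dist}(u',U^c)\}$. Suppose this event occurs and $|u-u'|\le g(u')$. Then $u\in U$, and so $\Delta<0$. If moreover $\Delta<-3\ell$, then $\mu_2=u-\Delta>u'+2\ell$.

The posterior survival function $G$ of $\mu_2$ is log-concave, so $G(t-\ell)/G(t)$ is nondecreasing in $t$. This gives

$$[G(u'-\ell)-G(u')]\,G(u'+2\ell)\le G(u'+\ell)-G(u'+2\ell).$$

Integrating over $u'\in U$ against its posterior law, we obtain

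$$\Pr\big((u',\Delta')\in\mathcal B,\ \mu_2>u'+2\ell\big)\le\pi(U\times[-2\ell,-\ell]).$$

Let $I'=\Pr\big((u',\Delta')\in\mathcal B,\ |u-u'|>g(u')\big)$. We now have two bounds:

$$I_\ell\le\alpha'\pi(\mathcal B),\qquad I_\ell\le(1-\alpha')\,\pi(U\times[-3\ell,0])+\pi(U\times[-2\ell,-\ell])+I'.$$

Combine them with weights $1-w$ and $w$, where $w=N_1/T$.

All instances in $U\times[-3L,L]$ belong to $\mathcal G$. For $\Delta>0$, every arm other than arm 1 has gap at least $\Delta$, so $\mathbb E(1-w)\le\min(1,r/\Delta)$. For $\Delta<0$, we have $\mathbb Ew\le\min(1,r/|\Delta|)$. By (10), the terms other than $wI'$ integrate to at most

$$|U|\,r\Big[\alpha'\Big(1+\log\frac\ell r\Big)+(1-\alpha')\Big(1+\log\frac{3\ell}r\Big)+\log2\Big]\le|U|\,r\Big(\log\frac Lr+3\Big).$$

For $wI'$, use (10) to treat $(u',\Delta')$ as the true instance. Then $N_1(u-u')=N_1(\hat\mu_1-u')+\sqrt{N_1}\,\xi$, where $\xi$ is an independent standard normal. By Wald's identity its second moment is $2\mathbb EN_1\le2T$. Since $w\mathbf 1(|u-u'|>g)\le N_1|u-u'|/(Tg)$,

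$$\int wI'\,d\nu\le\ell\int_U\min\Big\{1,\frac{\sqrt2}{\sqrt T\,g(u')}\Big\}du'\le\frac{C(1+L\log T)}{\sqrt T}.$$

As $r\ge T^{-1/2}$, we conclude that

$$\int I_\ell\,d\nu\le|U|\Big(r\log\frac Lr+Cr+\frac{CL\log T}{\sqrt T}\Big).\tag{12}$$

**Step 4. A lower bound for $O_\ell$.** For a small fixed $\delta>0$, let

$$\mathcal Q_\delta=[1/4+\delta,\,1/2-\delta]\times[(\theta+\delta)L,\,(1-\delta)L].$$

Put $A=\log(L/r)\to\infty$ and $n_0=\lfloor A/(8L^2)\rfloor$. Since $L\ge e^A/\sqrt T$, we have $n_0\le T/2$. Let $\mathcal H$ be the set of histories with $N_1,N_2>n_0$ and $(\hat\mu_1,\hat\Delta)\in\mathcal Q_\delta$.

We claim that $\mathbb P_{u,\Delta}(\mathcal H)\to1$ uniformly on $\mathcal Q_{2\delta}$. The regret bound gives $\mathbb P(N_1\le n_0)\le2r/(\theta L)\to0$.

The event $\{N_2\le n_0\}$ depends on arm 2 only through its first $n_0$ rewards. Change measure to the instance $(u,-L)$, in which arm 2 is best, as in Lai and Robbins [1985]. This shifts $\mu_2$ by at most $2L$, so the Cauchy–Schwarz inequality gives

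$$\mathbb P_{u,\Delta}(N_2\le n_0)^2\le e^{4L^2n_0}\,\mathbb P_{u,-L}(N_2\le n_0)\le e^{A/2}\cdot2e^{-A}\to0.$$

Finally, the running means form a reversed martingale. By Doob's inequality, their largest deviation after $n_0$ pulls has second moment at most $4/(n_0+1)=o(L^2)$. This proves the claim.

For $H\in\mathcal H$ we have $s=o(L)$ uniformly. With the two posterior draws of Step 3,

$$\int_{\theta L}^LO_\ell\,d\ell\ge\mathrm E\Big[(\Delta'-\Delta)\,\mathbf 1(\Delta<q\le\Delta')\,\mathbf 1\big(u\in U,\ \Delta,\Delta'\in[\theta L,L]\big)\Big].$$

Without the last indicator, the expectation equals $\alpha's\phi(z)+(1-\alpha')s\phi(z)=s\phi(z)$. That indicator vanishes with probability $o(1)$, so by Cauchy–Schwarz it costs only $o(s)$.

By (10), $\int_{\mathcal H}s\,d\nu\ge\int_{\mathcal Q_{2\delta}}\mathbb E_{u,\Delta}[s\mathbf 1_{\mathcal H}]\,du\,d\Delta$. Hölder's inequality and $s^{-2}\le N_2$ give

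$$\mathbb E[s\mathbf 1_{\mathcal H}]\ge\frac{\mathbb P(\mathcal H)^{3/2}}{(\mathbb Es^{-2})^{1/2}}\ge\frac{1-o(1)}{\sqrt{\bar n}}.$$

Therefore

$$\int_{\theta L}^L\int O_\ell\,d\nu\,d\ell\ge(1-o(1))\,|\mathcal Q_{2\delta}|\,\frac{\phi(z_\alpha)}{\sqrt{\bar n}}.\tag{13}$$

**Step 5. Conclusion.** Average (11) over $\ell\in[\theta L,L]$, insert (12) and (13), and divide by $|U|$. The ratio $|\mathcal Q_{2\delta}|/(|U|(1-\theta)L)$ does not depend on $T$ and tends to one as $\delta\downarrow0$. This gives (6). The last sentence of the lemma follows from $\Delta\,\mathbb EN_2\le R$. ∎

**Proof of Lemma 6.3.** For two deterministic nested looks, the covariance of the two values of $\hat\Delta$ equals the variance of the later one. Along any deterministic nested sequence of counts, the values $\iota\hat\Delta$ are thus jointly Gaussian, with means $\Delta\iota$ and covariances $\min(\iota,\iota')$. This is the law of $B$ at those times.

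Given the randomization, the event that the algorithm follows a particular sequence of counts is determined by the values of $\hat\Delta$ along that sequence. Summing over sequences proves the lemma. ∎
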